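\documentclass[11pt]{extarticle}
\usepackage[margin=1in]{geometry}
\usepackage{charter,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\clip}{clip}

\title{On Achieving Equitability and Stability in Many-to-One Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can all students be matched to colleges stably, in the sense that no student has justified envy, so that the colleges obtain nearly equal value? We study this question in the cardinal model of Narang, Biswas and Narahari, where valuations are non-negative and additive, all pairs are acceptable, and there are enough seats. In this model stability is incompatible with envy-freeness up to one student (EF1) among the colleges. We prove that it is always compatible with \emph{equitability up to one student} (EQ1), provided that a college filled to capacity is not counted as disadvantaged. We then give \textbf{EqSt}, a polynomial time algorithm that finds such a matching when valuations are isometric, or when the agents on just one side share a ranking. Under strict preferences and without capacities, its output also maximizes the least college value over all stable matchings. In general the problem is PPAD-complete. One valuation function shared by all colleges makes it easy, but two such functions already make it PPAD-hard, even if $n^{1-\delta}$ of the $n$ students may be disregarded in each comparison, for any fixed $\delta\in(0,1]$. Finally, unless P=NP, the leximin optimal stable matching cannot be efficiently approximated, even to an exponential factor, under strict isometric valuations.
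\end{abstract}

\section{Introduction}

An admissions authority that can decide how many students each college takes has a large space of stable matchings to choose from. Narang, Biswas and Narahari \cite{NBN} proposed using this freedom to achieve fairness under cardinal valuations. Their concern was that established colleges can absorb most students, leaving newer ones with no means to improve. Their remedy was to select a stable matching that is leximin optimal for the students and colleges taken together.

This paper asks about the discrepancy among the colleges directly. \emph{Is there always a stable matching of all students in which the colleges' values are equal up to one student, and can it be found?} We show that such a matching always exists, and that the complexity of finding it changes abruptly when the colleges pass from one merit list to two.

\subsubsection*{Motivating Example}
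Leximin optimality does not answer this question, even with two colleges. Take $n\geq 3$ students. Suppose that matching $s_i$ to $c_1$ is worth $3n-i$ to each of them, and matching $s_i$ to $c_2$ is worth $2n-i$ to each. A stable matching of all students gives $c_2$ the last $k$ students, for some $k$. Sort the values of all $n+2$ agents in increasing order. The list begins with $0$ if $k\in\{0,n\}$, with $(n,n)$ if $k=1$, with $(n,n+1,2n+1)$ if $k=2$, and with $(n,n+1,n+2)$ otherwise. So the leximin optimal stable matching gives $c_2$ exactly two students, however large $n$ is.

\subsubsection*{Ranked and Isometric Valuations}
The example has both of the structural properties studied in \cite{NBN}. It is \emph{ranked}: the colleges agree on the order of the students, and the students agree on the order of the colleges. It is also \emph{isometric}: the two members of each pair value each other equally. Under ranked valuations, a stable matching of all students cuts the merit list into consecutive intervals \cite[Lemma 1]{NBN}. Our question then becomes one about dividing a path, which Misra et al.\ \cite{MSVV} have solved.

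The interval structure is lost once students differ in their tastes, for instance over location. Colleges may differ as well: engineering admissions in India use more than one merit list \cite{Baswana}. A college that admits further students may then draw them from several rivals, whose responses may in turn draw students from it.

\subsubsection*{Equitability}
We use equitability up to one item (EQ1) from fair division \cite{FSVX}. It requires that any advantage of one college over another disappears when one student is disregarded. We impose it among the colleges, and protect the students through stability. Narang et al.\ set equitability aside, grouping it with envy-freeness as a notion that can conflict with stability. Their counterexample, however, concerns EF1. We find that the two notions behave very differently.

\subsubsection*{Contributions}
Table \ref{tab:results} lists our main results for $n$ students and $m$ colleges. The positive results allow ties and capacities. The hardness result needs neither. Thus stability alone is easy to achieve, EQ1 alone is easy to achieve, and the two never conflict, yet achieving both is as hard as finding a Nash equilibrium of a bimatrix game.

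\begin{table}[ht]
\centering
{\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Valuations} & \textbf{Existence} & \textbf{Computation}\\
\hline
Isometric & Always (Thm \ref{thm:exist}) & $O(m^2n)$ after sorting (Thm \ref{thm:alg})\\
Students share a ranking & Always (Thm \ref{thm:exist}) & $O(m^2n)$ after sorting (Thm \ref{thm:alg})\\
Colleges share a ranking & Always (Thm \ref{thm:exist}) & $O(m^2n)$ after sorting (Thm \ref{thm:alg})\\
Two college valuation functions & Always (Thm \ref{thm:exist}) & PPAD-complete (Thm \ref{thm:ppad})\\
General & Always (Thm \ref{thm:exist}) & PPAD-complete (Thm \ref{thm:ppad})\\
\hline
\end{tabular}}
\caption{Stable EQ1 matchings in which every student is matched}
\label{tab:results}
\end{table}

Narang et al.\ also ask whether their leximin objective can be approximated under isometric valuations, or under strict preferences. Theorem \ref{thm:leximin} shows that, unless P=NP, it cannot, even when both restrictions hold.

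\section{Preliminaries and Main Results}

\subsection{Definitions and Notation}
An \emph{instance} consists of students $\cS=\{s_1,\dots,s_n\}$, colleges $\cC=\{c_1,\dots,c_m\}$, non-negative rational values $u_i(c_j)$ and $v_j(s_i)$, and positive integer capacities $b_j$ with $\sum_j b_j\geq n$. The valuations $v_j$ are additive over sets of students. Every student prefers every college to being unmatched. The instance is \emph{uncapacitated} if all $b_j=n$, and \emph{isometric} if $u_i(c_j)=v_j(s_i)$ for all $i,j$. It has \emph{strict preferences} if no agent gives the same value to two agents. The colleges \emph{share a weak ranking} if the students can be numbered so that $v_j(s_1)\geq\dots\geq v_j(s_n)$ for every $j$. The definition for students is symmetric.

A matching $\mu$ assigns each student $s$ to at most one college $\mu(s)$. The set $\mu(c_j)$ of students assigned to $c_j$ has size at most $b_j$, and $c_j$ is \emph{full} if equality holds. We write $v_j(\mu)$ for $v_j(\mu(c_j))$ and $T-s$ for $T\setminus\{s\}$. A matching is \emph{student-complete} if every student is matched.

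\begin{definition}[Stability \cite{NBN}]
A pair $(s,c)$ \emph{blocks} $\mu$ if $s$ strictly prefers $c$ to her outcome under $\mu$, and $c$ strictly prefers $s$ to some student in $\mu(c)$. A matching is \emph{stable} if no pair blocks it.
\end{definition}

This is also called justified envy-freeness. As in \cite{NBN}, an empty seat does not create a blocking pair. Equivalently, $\mu$ is stable in the sense of Gale and Shapley \cite{GS} once the intake of each college $c$ is set to $|\mu(c)|$.

\begin{definition}[EQ$k$]
A matching $\mu$ is \emph{equitable up to $k$ students} (EQ$k$) if, for every college $c_j$ and every college $c_{j'}$ that is not full, there is a set $T$ of at most $k$ students with $v_j(\mu(c_j)\setminus T)\leq v_{j'}(\mu)$.
\end{definition}

Full colleges have to be exempted, since a college with one seat cannot keep up with a large one. In an uncapacitated instance the exemption has no effect. If $n\geq m$ and all values are positive, a student-complete EQ1 matching leaves no college empty.

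Our positive results hold in a more general setting. A \emph{market} has no capacities. Each agent has a strict order over the other side, and each college has a \emph{score} $w_j:2^{\cS}\to\mathbb{R}_{\geq0}$ that is monotone under inclusion, with $w_j(\varnothing)=0$. Stability refers to the orders, and the scores need not be related to them. Let
\[
w_j^-(T)=\min_{s\in T}w_j(T-s),\qquad w_j^-(\varnothing)=0.
\]
We abbreviate $w_j(\mu)$ and $w_j^-(\mu)$ as before.

\begin{definition}[Level Matching]
A matching $\mu$ in a market is \emph{$t$-level} if $w_j^-(\mu)\leq t\leq w_j(\mu)$ for all $j$. It is \emph{level} if it is $t$-level for some $t$, or equivalently for $t=\min_j w_j(\mu)$.
\end{definition}

In other words, a level matching is EQ1 with respect to the scores.

\begin{definition}[Globally Ranked Market \cite{ALMO}]
A market is \emph{globally ranked} if there is a linear order $\rhd$ on $\cS\times\cC$ whose restriction to the pairs containing any one agent is that agent's preference order.
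\end{definition}

\subsection{Related Work}

\subsubsection*{Fairness in Matching Problems}
Narang et al.\ \cite{NBN} give algorithms for the leximin optimal stable matching under ranked valuations and for two colleges with strict preferences, and prove hardness in general. Faenza, Foussoul and He \cite{FFH} solve the case of any fixed number of colleges with strict preferences. Sheng and Yokoi \cite{SY} minimize the gap between agents' utilities over classical stable matchings.

Stability and EF1 can conflict \cite{NBN,IKSS}, and Igarashi et al.\ \cite{IKSS} show that deciding whether they can be combined is NP-complete. They also prove that the two are compatible for \emph{two} colleges with identical non-negative valuations \cite[Theorem 5.4]{IKSS}. Corollary \ref{cor:ef1} extends this to any number of colleges. Later work \cite{IKKSSY} obtains a general guarantee by letting a college disregard those students who prefer its rival. That guarantee, even with nearly equal intakes, does not bound the differences in value among colleges.

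\subsubsection*{Fairness in Allocation Problems}
The closest result to ours is due to Misra et al.\ \cite[Theorem 3]{MSVV}. For goods on a path and a prescribed order of the agents, they efficiently find a complete, connected EQ1 allocation that has optimal egalitarian welfare for that order. This discretizes a theorem on cake cutting \cite{CDP}. Together with \cite[Lemma 1]{NBN}, it gives existence and a polynomial time algorithm for uncapacitated instances in which \emph{both} sides share a ranking. We remove both rankings for existence, and either one of them for computation.

PPAD-completeness has recently been shown for EF1 and fractionally Pareto optimal allocations of chores \cite{Shah}, and for integral stable matchings in certain hypergraphs \cite{Csaji}. Our problem has no efficiency requirement, and its stability notion is the ordinary bipartite one.

\subsubsection*{Techniques}
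Describing matchings by cutoffs is standard \cite{AL,KK}. So is rounding a fixed point \cite{NV,Mahara}, and our half-steps resemble those used on paths by Bil\`o et al.\ \cite{Bilo}. Our algorithm combines vacancy chains \cite{WR} with transfers along a path towards a poorest agent, as in \cite{BKV,FSVX}. The hardness proof was suggested by Smale's observation \cite{Smale} that competitive systems can embed arbitrary dynamics on a simplex. It also uses the idea of the classical symmetrization of bimatrix games \cite{GHR}. A different monotone encoding with a reference group appears in \cite{Shah}.

\subsection{Overview of Main Results}
Our first result makes no assumption on the preference orders.

\begin{restatable}{theorem}{thmexist}\label{thm:exist}
Every market has a student-complete, stable, level matching. Consequently, every instance has a student-complete stable EQ1 matching.
\end{restatable}

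When $\sum_jb_j=n$, this is the existence theorem of Gale and Shapley for complete lists. The guarantee cannot be strengthened to equitability up to \emph{any} student (Appendix \ref{app:other}). The proof uses Brouwer's theorem, but globally ranked markets admit a combinatorial algorithm.

\begin{restatable}{theorem}{thmalg}\label{thm:alg}
In a globally ranked market, EqSt (Algorithm \ref{alg:eqst}) returns a student-complete, stable, level matching that maximizes $\min_jw_j$ over all stable matchings. It uses $O(m^2n)$ steps and score evaluations.

Consequently, if an instance is isometric, or the agents on one side share a weak ranking, a student-complete stable EQ1 matching can be found with $O(m^2n+mn\log(mn))$ operations. If the instance is also uncapacitated and has strict preferences, this matching maximizes $\min_jv_j$ over all stable matchings.
\end{restatable}

When the colleges have identical valuations they share a weak ranking, and EQ1 coincides with EF1.

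\begin{corollary}\label{cor:ef1}
In an uncapacitated instance with any number of colleges having identical valuations, a student-complete stable EF1 matching exists and can be found in polynomial time.
\end{corollary}

With a second valuation function, finding a stable EQ1 matching becomes as hard as computing a fixed point.

\begin{restatable}{theorem}{thmppad}\label{thm:ppad}
Finding a student-complete stable EQ1 matching is PPAD-complete. For every fixed $\delta\in(0,1]$, finding a student-complete stable EQ$k$ matching with $k=\lfloor n^{1-\delta}\rfloor$ is PPAD-hard. This holds for uncapacitated instances with strict preferences, positive integer values at most $n^2+n$, and only two distinct valuation functions among the colleges.
\end{restatable}

Finally, we return to leximin. An $\alpha$-approximation in the sense of \cite{NBN} must in particular achieve an $\alpha$ fraction of the best possible \emph{egalitarian value}, the least value of any student or college.

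\begin{restatable}{theorem}{thmleximin}\label{thm:leximin}
Let $\pi$ be a polynomial with positive integer coefficients. Unless P=NP, no polynomial time algorithm always finds a stable matching whose egalitarian value is at least $2^{-\pi(n)}$ times the maximum over stable matchings. This holds for uncapacitated isometric instances with strict preferences.
\end{restatable}

\section{Existence and Algorithmic Results}

We first show that markets capture ties and capacities. Given an instance, break each agent's ties in any way, let $\Gamma=1+\max_jv_j(\cS)$, and set
\begin{equation}\label{eq:score}
w_j(T)=v_j(T)+\Gamma\cdot\max\{0,\,|T|-b_j+1\}.
\end{equation}
For an uncapacitated instance we take $\Gamma=0$ instead.

\begin{lemma}\label{lem:market}
A student-complete, stable, level matching of this market respects the capacities, and is stable and EQ1 in the instance.
\end{lemma}

\begin{proof}
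Let $\mu$ be such a matching, $t$-level. A pair that blocks in the instance also blocks after ties are broken, so $\mu$ is stable in the instance. Suppose $|\mu(c_j)|>b_j$. Then the instance is not uncapacitated, and $t\geq w_j^-(\mu)\geq\Gamma$. Every college therefore has score at least $\Gamma$, and so holds at least as many students as its capacity. This requires more than $\sum_kb_k\geq n$ students, a contradiction. Lastly, if $c_{j'}$ is not full then $v_{j'}(\mu)=w_{j'}(\mu)\geq w_j^-(\mu)$ for every $j$. Since $w_j\geq v_j$, the matching is EQ1.
\end{proof}

\begin{observation}\label{obs:mono}
The function $w_j^-$ is monotone.
\end{observation}

\noindent Indeed, let $T'\subseteq T\neq\varnothing$, and let $s$ attain the minimum for $T$. Whether or not $s\in T'$, we have $w_j^-(T')\leq w_j(T'-s)\leq w_j(T-s)$.

Let $\rho_j(s)\in\{1,\dots,n\}$ be the position of $s$ in the order of $c_j$. Under a \emph{cutoff vector} $p\in\{0,\dots,n\}^m$, college $c_j$ \emph{admits} $s$ if $\rho_j(s)\leq p_j$. The matching $\mu_p$ sends each student to her favourite college among those that admit her, if there is one.

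\begin{observation}\label{obs:cutoff}
Every $\mu_p$ is stable. If some $p_j=n$, then $\mu_p$ is student-complete.
\end{observation}

\noindent For stability, note that a college which prefers $s$ to one of its own students admits $s$.

\subsection{Existence for General Preferences}
Changing every cutoff by one can cost a single college $m-1$ students. So an arbitrary rounding of equitable fractional cutoffs need not be level. The next lemma isolates a condition under which a good rounding exists.

\begin{lemma}\label{lem:round}
Let $q,q'$ be cutoff vectors and $t$ a number such that, for all $j$,
\[
q_j\leq q'_j\leq q_j+1\qquad\text{and}\qquad w_j^-(\mu_{q'})\leq t\leq w_j(\mu_q).
\]
Then $\mu_p$ is $t$-level for some $p$ with $q\leq p\leq q'$. Such a $p$ can be found with polynomially many steps and score evaluations.
\end{lemma}

\begin{proof}
Start with $p=q$. We maintain that $q\leq p\leq q'$ and that every score under $\mu_p$ is at least $t$.

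If $\mu_p$ is not $t$-level, then $w_j^-(\mu_p)>t\geq w_j^-(\mu_{q'})$ for some $j$. By Observation \ref{obs:mono}, there is a student $s\in\mu_p(c_j)\setminus\mu_{q'}(c_j)$. As $c_j$ still admits her under $q'$, she prefers $c_k=\mu_{q'}(s)$ to $c_j$. Hence $c_k$ does not admit her under $p$, and $p_k<\rho_k(s)\leq q'_k\leq p_k+1$.

Increase $p_k$ by one. The only effect is that $s$ moves from $c_j$ to $c_k$. The new score of $c_j$ is at least its old value of $w_j^-$, which exceeds $t$, and no other score falls. Each coordinate can be increased only once, so we stop within $m$ steps.
\end{proof}

To find $q$ and $q'$, we let a college take each successive student in two half-steps. In the first, the student is gradually withdrawn from the colleges she likes less. Only in the second is she gradually credited to the college itself.

\thmexist*

\begin{proof}
Let $W_j:[0,1]^n\to\mathbb{R}_{\geq0}$ be continuous, non-decreasing in each coordinate, and equal to $w_j$ on indicator vectors. The multilinear extension of $w_j$ is one choice. Write $\clip(y)=\min\{1,\max\{0,y\}\}$. For $z\in[0,2n]^m$, define the \emph{offer} and the \emph{credit} of $c_j$ for $s_i$ by
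\[
o_{ij}(z)=\clip\big(z_j-2\rho_j(s_i)+2\big),\qquad e_{ij}(z)=\clip\big(z_j-2\rho_j(s_i)+1\big).
\]
Let $x_{ij}(z)$ be the minimum of $e_{ij}(z)$ and the numbers $1-o_{ik}(z)$ over all colleges $c_k$ that $s_i$ prefers to $c_j$. Put $\varphi_j(z)=W_j(x_{1j}(z),\dots,x_{nj}(z))$.

\medskip\noindent\textbf{Equalizing the colleges.} Define
\begin{equation}\label{eq:map}
t(z)=2n-\max_k\big(z_k-\varphi_k(z)\big),\qquad F_j(z)=\max\{0,\;z_j-\varphi_j(z)+t(z)\}.
\end{equation}
Then $t(z)\geq0$, the map $F$ is continuous from $[0,2n]^m$ to itself, and some coordinate of $F(z)$ equals $2n$. By Brouwer's theorem $F$ has a fixed point $z$. Let $t=t(z)$.

If $z_j>0$, the equation $F_j(z)=z_j$ gives $\varphi_j(z)=t$. If $z_j=0$, all credits of $c_j$ vanish, so $\varphi_j(z)=0$, and the equation gives $t=0$. Hence $\varphi_j(z)=t$ for every $j$, and $z_j=2n$ for some $j$.

\medskip\noindent\textbf{Passing to cutoffs.} Let $q_j=\lfloor(z_j+1)/2\rfloor$ and $q'_j=\lceil z_j/2\rceil$. These are cutoff vectors with $q_j\leq q'_j\leq q_j+1$. From the definitions,
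\begin{align*}
o_{ij}=1&\iff\rho_j(s_i)\leq q_j, & e_{ij}>0&\implies\rho_j(s_i)\leq q_j,\\
o_{ij}>0&\iff\rho_j(s_i)\leq q'_j, & \rho_j(s_i)<q'_j&\implies e_{ij}=1.
\end{align*}

If $x_{ij}>0$, then under $q$ the student $s_i$ is admitted by $c_j$ and by no college she prefers. So $s_i\in\mu_q(c_j)$. Monotonicity of $W_j$ gives $t=\varphi_j(z)\leq w_j(\mu_q)$.

Next let $T_j=\{s\in\mu_{q'}(c_j):\rho_j(s)<q'_j\}$, which omits at most one student of $\mu_{q'}(c_j)$. A student $s_i\in T_j$ has $e_{ij}=1$, and has offer $0$ from each college she prefers to $c_j$. So $x_{ij}=1$. This gives $w_j^-(\mu_{q'})\leq w_j(T_j)\leq\varphi_j(z)=t$.

Lemma \ref{lem:round} now yields a $t$-level matching $\mu_p$ with $p\geq q$. Some $q_j$ equals $n$, so $\mu_p$ is student-complete and stable by Observation \ref{obs:cutoff}. The statement for instances follows from Lemma \ref{lem:market}.
\end{proof}

For a fixed number of colleges, we can find the matching by trying all $(n+1)^m$ cutoff vectors. We next allow any number of colleges.

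\subsection{EqSt: An Algorithm for Globally Ranked Markets}
Given a stable matching $\mu$, let $D_j$ be the set of students who strictly prefer $c_j$ to their outcome under $\mu$. It contains all unmatched students. If $D_j\neq\varnothing$, let $\nxt(j)$ be the student in $D_j$ whom $c_j$ ranks highest.

\begin{observation}\label{obs:move}
Moving $\nxt(j)$ to $c_j$ preserves stability and adds no student to any set $D_k$.
\end{observation}

\noindent The moved student improves, so the sets $D_k$ only shrink. The only college that gains a student is $c_j$, and it prefers her to everyone left in $D_j$.

\begin{observation}\label{obs:acyclic}
In a globally ranked market, suppose that $\nxt(j)$ is matched to $c_k$ and that $D_k\neq\varnothing$. Then
\[
(\nxt(j),c_j)\rhd(\nxt(j),c_k)\rhd(\nxt(k),c_k).
\]
\end{observation}

\noindent The first relation holds because $\nxt(j)\in D_j$. The second holds because $(\nxt(k),c_k)$ does not block $\mu$.

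In each round of EqSt, a poorest college asks for its next student. If her present college would drop to the poorest score or below by releasing her, that college asks for its own next student, and so on. The requests are then granted from the far end, for as long as each college can spare the student asked of it.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A globally ranked market}
\KwOut{$\mu$}
$\mu\gets$ the empty matching\;
\While{true}{
 Choose $j_0$ minimizing $w_j(\mu)$, and set $t\gets w_{j_0}(\mu)$, $a\gets0$\;
 \tcp{Request phase}
 \While{true}{
  \lIf{$D_{j_a}=\varnothing$}{\Return $\mu$}
  $y_a\gets\nxt(j_a)$\;
  \lIf{$y_a$ is unmatched}{\textbf{break}}
  $c_k\gets\mu(y_a)$\;
  \lIf{$w_k(\mu(c_k)-y_a)>t$}{\textbf{break}}
  $j_{a+1}\gets k$, $a\gets a+1$\;
 }
 \tcp{Transfer phase}
 Move $y_a$ to $c_{j_a}$\;
 \While{$a>0$ and $w_{j_a}(\mu(c_{j_a})-y_{a-1})>t$}{
  $a\gets a-1$\;
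  Move $y_a$ to $c_{j_a}$\;
 }
}
\caption{EqSt}\label{alg:eqst}
\end{algorithm}

\thmalg*

\begin{proof}
Consider a round that begins with the matching $\mu$. For the indices reached in its request phase, let $T_0=\mu(c_{j_0})$ and $T_a=\mu(c_{j_a})-y_{a-1}$ for $a\geq1$. By construction,
\begin{equation}\label{eq:poor}
w_{j_a}(T_a)\leq t.
\end{equation}

\noindent\textbf{Correctness.} We show that every round begins with a stable level matching. This is true of the empty matching. Suppose it is true of $\mu$, so that $\mu$ is $t$-level. By Observation \ref{obs:acyclic}, the pairs $(y_a,c_{j_a})$ strictly descend in $\rhd$. The request phase therefore visits distinct colleges, and ends at some index $\ell<m$.

Suppose the algorithm does not return in this round. If $y_\ell$ is matched, call her college the \emph{donor}. By the same observation, the donor is none of $c_{j_0},\dots,c_{j_\ell}$. Hence $y_0,\dots,y_\ell$ are distinct. Since the sets $D_j$ only shrink, each $y_a$ is still $\nxt(j_a)$ when she is moved. Stability is preserved by Observation \ref{obs:move}.

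Let $y_f$ be the last student moved. Three kinds of colleges change.
\begin{enumerate}
\item The donor loses $y_\ell$. Its score stays above $t$, and its value of $w^-$ does not rise, by Observation \ref{obs:mono}.
\item For $f<a\leq\ell$, college $c_{j_a}$ ends with $T_a\cup\{y_a\}$. Its score exceeds $t$ by the test in the transfer phase. Removing $y_a$ leaves at most $t$, by \eqref{eq:poor}.
\item College $c_{j_f}$ only gains $y_f$, so its score is at least $t$. If $f=0$, removing $y_0$ leaves $t$. If $f>0$, the test failed, so removing $y_{f-1}$ leaves at most $t$.
\end{enumerate}
The new matching is thus $t$-level. In particular, $t$ never decreases from one round to the next.

\medskip\noindent\textbf{Termination.} Each round but the last moves a student to a college she prefers. So there are at most $mn+1$ rounds, each with $O(m)$ steps and evaluations. The students $\nxt(j)$ are maintained by pointers that only advance along the colleges' lists, at total cost $O(mn)$. At the end some $D_j$ is empty, so every student is matched.

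\medskip\noindent\textbf{Optimality.} Suppose that a stable matching $\mu^*$ gives every college a score above the final value of $t$, and hence above the value of $t$ in every round. We show that every student always weakly prefers $\mu^*$ to $\mu$. This holds initially. Assuming it at the start of a round, we claim the following for each index $a$ reached in the request phase:
\begin{equation}\label{eq:forced}
D_{j_a}\neq\varnothing,\ \text{ and }\ y_a\text{ weakly prefers }\mu^*(y_a)\text{ to }c_{j_a}.
\end{equation}

We induct on $a$. By \eqref{eq:poor} and monotonicity, there is a student $s\in\mu^*(c_{j_a})\setminus T_a$. If $a\geq1$ then $s\neq y_{a-1}$, because $y_{a-1}$ weakly prefers her college in $\mu^*$ to $c_{j_{a-1}}$, and strictly prefers $c_{j_{a-1}}$ to $c_{j_a}$. Thus $s\notin\mu(c_{j_a})$. Since $s$ weakly prefers $\mu^*$ to $\mu$, she lies in $D_{j_a}$. So $y_a$ exists, and either $y_a=s$ or $c_{j_a}$ prefers $y_a$ to $s$. In the first case \eqref{eq:forced} is immediate, and in the second it follows from the stability of $\mu^*$.

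By \eqref{eq:forced}, the round does not return, and after its transfers every student still weakly prefers $\mu^*$. So the algorithm never returns, a contradiction.

\medskip\noindent\textbf{Instances.} For an isometric instance, sort all pairs by decreasing value. If the colleges share a weak ranking, sort the pairs by the student's position in that ranking, and then by her decreasing value for the college. If the students share a weak ranking, exchange the roles. Settle any remaining ties arbitrarily. In each case the sorted list induces a tie-breaking of every agent's preferences, and the resulting market is globally ranked.

Now apply Lemma \ref{lem:market}. By storing the size and value of each college's set, we evaluate \eqref{eq:score} in constant time whenever EqSt needs it. For an uncapacitated instance with strict preferences, $w_j=v_j$ and the market has the same stable matchings as the instance. This gives the last assertion.
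\end{proof}

Without a global ranking, EQ1 can conflict with maximizing the least college value, by an unbounded factor (Appendix \ref{app:other}).

\section{Intractability without a Common Ranking}

We use two published results. The first is due to Etessami and Yannakakis \cite{EY}. Suppose that a map from a box to itself is given by a circuit with rational constants and gates for $+$, $-$, $\max$, $\min$ and multiplication by a rational constant. Then computing an exact rational fixed point is in PPAD.

The second concerns bimatrix games. Let $A,A'\in[0,1]^{d\times d}$ be rational matrices, where $A_{ij}$ and $A'_{ji}$ are the two players' payoffs when they play $i$ and $j$ respectively. Mixed strategies $(x,y)$ form an \emph{$\varepsilon$-well-supported equilibrium} if
\[
x_i>0\implies(Ay)_i\geq\max_{i'}(Ay)_{i'}-\varepsilon,\qquad
y_j>0\implies(A'x)_j\geq\max_{j'}(A'x)_{j'}-\varepsilon.
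\]
Chen, Deng and Teng \cite{CDT} proved that finding one is PPAD-hard for $\varepsilon=1/d$.

Our reduction has a college for each pure strategy. A college plays its strategy by admitting students whom it hardly values, and thereby takes valuable students from the other player's colleges. Stability allows this only if the college also admits all of its own valuable students. Equitability then forces it to be among the colleges that have lost the most. We make these losses equal to the payoffs, so that only approximate best responses are played. One further college controls the total amount of play.

\thmppad*

\begin{proof}
\textbf{Membership.} In the proof of Theorem \ref{thm:exist}, extend the scores \eqref{eq:score} by
\[
W_j(x)=\sum_iv_j(s_i)x_i+\Gamma\cdot\max\Big\{0,\ \sum_ix_i-b_j+1\Big\}.
\]
The map \eqref{eq:map} is then given by a polynomial size circuit of the above kind. From a fixed point we obtain the matching in polynomial time by Lemma \ref{lem:round}.

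\medskip\noindent\textbf{Construction.} Given $(A,A')$, set
\[
Q=5d,\quad K=4Q(d+1),\quad\Lambda=40Kd^2,\quad N=(2\Lambda)^{\lceil1/\delta\rceil},\quad L=12N,\quad H=KdL.
\]
Let $M_{ij}=Q+\lfloor QA_{ij}\rfloor$ and $M'_{ji}=Q+\lfloor QA'_{ji}\rfloor$. These are integers between $Q$ and $2Q$.

There are red colleges $r_0,r_1,\dots,r_d$ and green colleges $g_1,\dots,g_d$. One special student $s^*$ has no colour. Every other student has a \emph{home} college and shares its colour. Each college other than $r_0$ \emph{owns} $L$ blocks of students, numbered $1,\dots,L$, and all blocks are disjoint.
\begin{itemize}
\item Each block of $r_i$, for $i\geq1$, has $M'_{ji}$ students with home $g_j$, for every $j$.
\item Each block of $g_j$ has $M_{ij}$ students with home $r_i$, for every $i\geq1$, and $K$ students with home $r_0$.
\end{itemize}
So far, each college is home to at most $H$ students. Add students outside the blocks until $r_0$ is home to exactly $H+2KN$ students, and every other college to exactly $H$. Then $n=(2d+1)H+2KN+1\leq\Lambda N$, which is polynomial in $d$. Since $N^\delta\geq2\Lambda$, we have $k\leq\Lambda N^{1-\delta}\leq N/2$. Also $1+2Qd\leq\Lambda\leq N/2$. Hence
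\begin{equation}\label{eq:error}
k+1+2Qd\leq N.
\end{equation}

A student in a block ranks its owner first and her home second. Any other coloured student ranks her home first. Every student, including $s^*$, continues with $r_0$ if she has not yet listed it, and then with the remaining colleges in any order. Her values are $m,m-1,\dots,1$ along this list.

All red colleges use one order. It lists the red students first, then the green block students by increasing block number, then the other green students, and finally $s^*$. Unspecified comparisons are fixed arbitrarily. A red college values the student in position $\rho$ at $n+1-\rho$, plus $n^2$ if she is red. The common order and valuation of the green colleges are defined with the colours exchanged. All capacities are $n$. The instance has the stated form.

\medskip\noindent\textbf{Reading off strategies.} Let $\mu$ be student-complete, stable and EQ$k$. Let $h(c)$ count the students in $\mu(c)$ who have the colour of $c$. The value of $c$ is at most $n^2(h(c)+1)$. After $k$ students are removed, it is at least $n^2(h(c)-k)$. So if we define $\tau$ by $\min_ch(c)=H-\tau$, then
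\begin{equation}\label{eq:equal}
H-\tau\leq h(c)\leq H-\tau+k+1\qquad\text{for every college }c.
\end{equation}

For $i\geq1$, let $\alpha_i\in\{0,\dots,L\}$ be the largest number such that $r_i$ holds all students in its first $\alpha_i$ blocks. Define $\beta_j$ for $g_j$ in the same way. Write $|\alpha|=\sum_i\alpha_i$ and $|\beta|=\sum_j\beta_j$. Block students rank their owner first. By stability, an owner that holds a student from one of its blocks holds all of its earlier blocks. Thus $r_i$ holds no student from its blocks after number $\alpha_i+1$, and likewise for $g_j$. We show that $\alpha$ and $\beta$, normalized, form the required equilibrium.

\medskip\noindent\textbf{Step 1: Strategies in use have payoff nearly $\tau$ or more.} If $\alpha_i>0$, then $r_i$ holds a green student. By stability, each student with home $r_i$ is matched to $r_i$ or to the owner of her block. Therefore
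\[
h(r_i)\geq H-\sum_jM_{ij}(\beta_j+1)\geq H-(M\beta)_i-2Qd.
\]
The same argument applies to the green colleges. With \eqref{eq:error} and \eqref{eq:equal}, we get
\begin{equation}\label{eq:lower}
\alpha_i>0\implies(M\beta)_i\geq\tau-N,\qquad\beta_j>0\implies(M'\alpha)_j\geq\tau-N.
\end{equation}

\noindent\textbf{Step 2: No owner holds all of its blocks.} There are $(d+1)H+2KN$ red students, and at least $K|\beta|$ of them are at green colleges. Each of the $d+1$ red colleges holds at least $H-\tau$ of the rest. Similarly, at least $dQ|\alpha|$ of the $dH$ green students are at red colleges, and each of the $d$ green colleges holds at least $H-\tau$ of the rest. These counts give
\begin{equation}\label{eq:count}
\tau\geq4Q(|\beta|-2N),\qquad\tau\geq Q|\alpha|\geq0.
\end{equation}
If $\alpha\neq0$, then \eqref{eq:lower} gives $\tau\leq2Q|\beta|+N$. By \eqref{eq:count}, we get $|\beta|\leq5N$, and then $|\alpha|\leq11N$. If $\alpha=0$ and $\beta\neq0$, then \eqref{eq:lower} gives $\tau\leq N$, so $|\beta|\leq3N$. In every case, all $\alpha_i$ and $\beta_j$ are less than $L$.

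\medskip\noindent\textbf{Step 3: No strategy has payoff above $\tau$.} Every college ranks $s^*$ last, so an owner holding $s^*$ would hold all of its blocks. Since $s^*$ is matched, she is matched to $r_0$. By stability, no student prefers $r_0$ to her own college. So each coloured student is at the owner of her block, at her home, or at $r_0$.

A block and its owner have opposite colours. Hence for $c\neq r_0$, all students counted by $h(c)$ have home $c$. This gives $h(r_i)\leq H-(M\beta)_i$ for $i\geq 1$, and $h(g_j)\leq H-(M'\alpha)_j$. By \eqref{eq:equal},
\begin{equation}\label{eq:upper}
(M\beta)_i\leq\tau\quad\text{and}\quad(M'\alpha)_j\leq\tau\qquad\text{for all }i,j\in\{1,\dots,d\}.
\end{equation}

\noindent\textbf{Step 4: Both vectors are large.} Each student with home $r_0$ is at $r_0$ or at the owner of her block. Using \eqref{eq:equal} and $\tau\geq0$,
\[
H+2KN-K(|\beta|+d)\leq h(r_0)\leq H+k+1.
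\]
So $|\beta|\geq2N-d-(k+1)\geq N$, by \eqref{eq:error}. Choose $j$ with $\beta_j>0$. By \eqref{eq:lower} and \eqref{eq:upper},
\[
2Q|\alpha|\geq(M'\alpha)_j\geq\tau-N\geq(M\beta)_1-N\geq(Q-1)N.
\]
Hence $|\alpha|\geq N/4$.

\medskip\noindent\textbf{Step 5: The equilibrium.} Put $x=\alpha/|\alpha|$ and $y=\beta/|\beta|$. If $x_i>0$, then \eqref{eq:lower} and \eqref{eq:upper} give $(M\beta)_i\geq(M\beta)_{i'}-N$ for every $i'$. Each $M_{ij}$ lies between $Q+QA_{ij}-1$ and $Q+QA_{ij}$. Dividing by $Q|\beta|$, we obtain
\[
(Ay)_i\geq(Ay)_{i'}-\frac1Q-\frac{N}{Q|\beta|}\geq(Ay)_{i'}-\frac5Q.
\]
The last step needs only $|\beta|\geq N/4$, so the same calculation applies to the other player. As $Q=5d$, the pair $(x,y)$ is a $1/d$-well-supported equilibrium. The case $\delta=1$ gives hardness for EQ1.
\end{proof}

\subsection*{Hardness of Approximating Leximin}
By Theorem \ref{thm:alg}, the least \emph{college} value can be maximized efficiently in uncapacitated isometric instances with strict preferences. Including the students in the objective changes this completely. The reduction uses the conflict between placing every student and keeping every college non-empty. That conflict also underlies the hardness of maximum envy-free matching with lower quotas \cite{KLNN}.

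\thmleximin*

\begin{proof}
We reduce from Monotone SAT, in which each clause is non-empty and has only positive or only negative literals. It is NP-complete \cite{Gold}.

For each variable $x$, create a college $c_x$ and a student $s_x$. For each positive clause $P$, create a student $s_P$. For each negative clause $R$, create a college $c_R$, and a student $s_{x,R}$ for each variable $x$ in $R$. Assign tiers to the pairs as follows:
\begin{itemize}
\item the pairs $(s_x,c_x)$ have tier $3$;
\item the pairs $(s_{x,R},c_x)$ have tier $2$;
\item the pairs $(s_{x,R},c_R)$, and the pairs $(s_P,c_x)$ with $x$ in $P$, have tier $1$;
\item all other pairs have tier $0$.
\end{itemize}
Number the pairs from $1$ to $mn$, and let $Z=2^{\pi(n)}(mn+1)$. Both members of a pair value it at its number plus $Z$ times its tier. All values are distinct and have polynomial length.

Suppose the formula has a satisfying assignment. For each false variable $x$, let $c_x$ admit only $s_x$. Let every other college admit exactly the students with whom it has positive tier. These are cutoffs, so the resulting matching is stable. Every student is admitted somewhere, since each positive clause has a true variable. Each $c_x$ receives $s_x$, and each $c_R$ receives $s_{x,R}$ for a false variable $x$. The egalitarian value is therefore at least $Z$. An algorithm as in the statement would return a stable matching with egalitarian value above $mn$.

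Conversely, take any stable matching with egalitarian value above $mn$. Every student is matched in a pair of positive tier, and no college is empty. Make $x$ true exactly when $c_x$ holds some $s_P$. This satisfies all positive clauses. Each $c_R$ holds some $s_{x,R}$, and this $x$ is false, since otherwise $(s_{x,R},c_x)$ blocks. So the negative clauses are satisfied too. The algorithm would thus decide satisfiability.
\end{proof}

\section{Conclusion and Future Work}
When all pairs are acceptable and intakes can be chosen, stability never prevents the colleges from being equal up to one student. Such a matching can be found efficiently under isometric valuations or a shared ranking on either side. With two valuation functions among the colleges, finding it is PPAD-complete.

The two merit lists in our reduction disagree heavily, and each is used by about half of the colleges. We do not know the complexity when only a constant number of colleges depart from a common list. The reduction also uses values that differ by a large factor, and the case in which all values are within a constant factor of each other remains open.

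\begin{thebibliography}{99}
\bibitem{ALMO} D. Abraham, A. Levavi, D. Manlove and G. O'Malley. The stable roommates problem with globally ranked pairs. \emph{Internet Mathematics}, 2008.
\bibitem{AL} E. Azevedo and J. Leshno. A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 2016.
\bibitem{BKV} S. Barman, S. K. Krishnamurthy and R. Vaish. Finding fair and efficient allocations. In \emph{EC}, 2018.
\bibitem{Baswana} S. Baswana, P. P. Chakrabarti, S. Chandran, Y. Kanoria and U. Patange. Centralized admissions for engineering colleges in India. \emph{INFORMS Journal on Applied Analytics}, 2019.
\bibitem{Bilo} V. Bil\`o, I. Caragiannis, M. Flammini, A. Igarashi, G. Monaco, D. Peters, C. Vinci and W. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 2022.
\bibitem{CDP} K. Cechl\'arov\'a, J. Dobo\v{s} and E. Pill\'arov\'a. On the existence of equitable cake divisions. \emph{Information Sciences}, 2013.
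\bibitem{CDT} X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 2009.
\bibitem{Csaji} G. Cs\'aji. Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976.
\bibitem{EY} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 2010.
\bibitem{FFH} Y. Faenza, A. Foussoul and C. He. Minimum cut representability of stable matching problems. arXiv:2504.04577.
\bibitem{FSVX} R. Freeman, S. Sikdar, R. Vaish and L. Xia. Equitable allocations of indivisible goods. In \emph{IJCAI}, 2019.
\bibitem{GS} D. Gale and L. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 1962.
\bibitem{Gold} E. M. Gold. Complexity of automaton identification from given data. \emph{Information and Control}, 1978.
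\bibitem{GHR} J. Griesmer, A. Hoffman and A. Robinson. On symmetric bimatrix games. IBM research paper, 1963.
\bibitem{IKKSSY} A. Igarashi, N. Kamiyama, Y. Kawase, W. Suksompong, H. Sumita and Y. Yokoi. Two-sided fairness in many-to-one matching. arXiv:2509.24111.
\bibitem{IKSS} A. Igarashi, Y. Kawase, W. Suksompong and H. Sumita. Fair division with two-sided preferences. arXiv:2206.05879.
\bibitem{KK} Y. Kamada and F. Kojima. Fair matching under constraints: theory and applications. \emph{Review of Economic Studies}, 2024.
\bibitem{KLNN} P. Krishnaa, G. Limaye, M. Nasre and P. Nimbhorkar. Envy-freeness and relaxed stability: hardness and approximation algorithms. In \emph{SAGT}, 2020.
\bibitem{Mahara} R. Mahara. Existence of fair and efficient allocation of indivisible chores. In \emph{SODA}, 2026.
\bibitem{MSVV} N. Misra, C. Sonar, P. R. Vaidyanathan and R. Vaish. Equitable division of a path. arXiv:2101.09794.
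\bibitem{NBN} S. Narang, A. Biswas and Y. Narahari. On achieving fairness and stability in many-to-one matchings. arXiv:2009.05823.
\bibitem{NV} T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 2018.
\bibitem{Shah} N. Shah. Computing fair and efficient allocations of indivisible chores is PPAD-complete. arXiv:2612.40895.
\bibitem{SY} Y. Sheng and Y. Yokoi. Stable matchings with minimum utility gap. arXiv:2607.07160.
\bibitem{Smale} S. Smale. On the differential equations of species in competition. \emph{Journal of Mathematical Biology}, 1976.
\bibitem{WR} Q. Wu and A. Roth. The lattice of envy-free matchings. \emph{Games and Economic Behavior}, 2018.
\end{thebibliography}

\appendix
\section{Other Fairness Notions}\label{app:other}
Both examples below are uncapacitated.

\medskip\noindent\textbf{Equitability up to any student.} Theorem \ref{thm:exist} fails if the inequality must hold whichever student is removed, even under ranked isometric valuations. Take four students with $v_1=(20,18,16,14)$ and $v_2=(19,17,8,2)$. A student-complete stable matching gives $c_1$ the first $k$ students. If $k\leq1$, then $c_1$ has at most $20$, while $c_2$ has at least $25$ without its worst student. If $k\geq2$, then $c_2$ has at most $10$, while $c_1$ has at least $20$ without its worst student.

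\medskip\noindent\textbf{Max-min fairness for colleges.} The optimality guarantee of Theorem \ref{thm:alg} cannot be added to Theorem \ref{thm:exist}. Let $Z>6$, and take four students with
\[
v_1=(Z,3,2,1),\qquad v_2=(3,Z,2,1),\qquad v_3=(2,1,3Z,2Z).
\]
Student $s_1$ has the order $c_2,c_1,c_3$, student $s_2$ has the order $c_1,c_2,c_3$, and $s_3,s_4$ have the order $c_3,c_1,c_2$. The matching $\mu=(\{s_1\},\{s_2\},\{s_3,s_4\})$ is stable and gives every college at least $Z$. It is not EQ1.

Any student-complete stable matching that gives every college more than $6$ matches $s_1$ to $c_1$ and $s_2$ to $c_2$. Placing $s_3$ or $s_4$ at $c_1$ then makes $(s_2,c_1)$ block, and placing either at $c_2$ makes $(s_1,c_2)$ block. So that matching is $\mu$. Hence every student-complete stable EQ1 matching leaves some college with value at most $6$, however large $Z$ is.

\end{document}
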